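# The Price of Error Tolerance in Learning-Augmented Online Packet Scheduling with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

A switch that schedules packets from a traffic forecast should do well when the forecast is nearly right, and acceptably when it is wrong. Liang, Stein, and Wei gave an algorithm whose competitive ratio is at most the prediction error $\eta$ whenever $\eta$ is at most a chosen tolerance $\rho$. Its robustness is $\rho+\phi+1$, where $\phi$ is the golden ratio. We determine how far this can be improved when the choices derived from the prediction may be any online rule.

The optimal robustness for their guarantee is $\min\{\rho+1,3\}$, with or without randomization. A deterministic algorithm that only promises ratio $\rho$ when $\eta\le\rho$ still needs robustness $\rho+1$, for every $\rho<\phi$. Under this weaker promise, the optimal deterministic robustness therefore climbs from $2$ toward $\phi^2\approx2.618$, and drops to $\phi$ at $\rho=\phi$. Finally, for $2\le\beta\le3$, a deterministic $\beta$-robust algorithm must in the worst case multiply the regret of the predicted choices by at least $2/(\beta-1)$. This factor is attainable if and only if $\beta\ge7/3$.

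## 1 Introduction

A Quality of Service switch often receives more packets than it can forward on time. Each packet has a weight and a deadline, and the switch must decide what to send before seeing later arrivals. Without information about the future, the best deterministic competitive ratio for this task is $\phi\approx1.618$ [13].

Traffic can often be forecast, and Liang, Stein, and Wei [11] introduced a version of the problem with predictions. Their algorithm LAP derives scheduling *choices* from a predicted instance. Their prediction error $\eta\ge1$ measures how far these choices fall behind the optimum on the prefixes of the real input. Given a tolerance $\rho$ and a $\phi$-competitive fallback, LAP is $\eta$-competitive when $\eta\le\rho$ and is always $(\rho+\phi+1)$-competitive [11, Theorem 3.7].

Their lower bounds use only the behavior of an algorithm on exact predictions: deterministic consistency $\alpha$ forces robustness at least $2/\alpha$ [11, Theorem 4.2]. These bounds never exceed $2$, and they leave open whether robustness must grow with the tolerance at all. In this paper, we show that it must, and we find the exact dependence.

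### 1.1 Our results

Call an algorithm *$\rho$-smooth* if it is $\eta$-competitive whenever $\eta\le\rho$. Call it *$\rho$-tolerant* if it is merely $\rho$-competitive whenever $\eta\le\rho$.

The form of the predicted choices is left open in [11], so we require guarantees to hold for every online choice rule. Each lower bound uses one of two simple rules given in Section 2. The lower bounds do not cover the narrower model in which each choice names a fixed job in advance.

**The optimal robustness of a smooth algorithm.** Every $\rho$-smooth algorithm, even a randomized one, has robustness at least $\min\{\rho+1,3\}$ (Theorem 4.1). A deterministic algorithm attains this bound (Theorem 3.8). For $1<\rho<2$, the competitive ratio of every deterministic algorithm that attains it jumps at $\eta=\rho$ (Proposition 4.2). Thus the entirely smooth ratio asked for in [11] is incompatible with these optimal deterministic guarantees.

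**A discontinuity at the golden ratio.** The optimal robustness of a deterministic $\rho$-tolerant algorithm is

$$
\begin{cases}\rho+1 & \text{if } 1\le\rho<\phi,\\ \phi & \text{if } \rho\ge\phi\end{cases}
$$

(Theorem 4.3). For example, promising ratio $1.6$ on inputs of error at most $1.6$ forces ratio $2.6$ elsewhere, although ignoring the prediction gives ratio $\phi$ everywhere. The lower bound holds even if every job is available for at most two time steps.

**The loss relative to the prediction.** The *regret* of a schedule is the optimal weight minus its weight. For $2\le\beta\le3$, every deterministic $\beta$-robust algorithm has, in the worst case, at least $2/(\beta-1)$ times the regret of the predicted choices. Our algorithm attains this factor for $\beta\ge7/3$. For $\beta<7/3$ we prove a strictly larger lower bound (Theorem 4.4), but we do not determine the optimal factor there.

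### 1.2 Technical overview

The lower bounds force an algorithm to copy two opposite mistakes. The choices first postpone a job that is later crowded out. They then process a job too early, so that an urgent job expires. An algorithm could avoid the second mistake by falling slightly behind the choices. We rule this out with a continuation on which the ratio of the choices is exactly the permitted ratio and the algorithm cannot catch up. For tolerant algorithms, this continuation adapts the classical golden-ratio construction, and it exists for every $\rho<\phi$.

Our algorithm maintains a quantity that bounds the optimum from above at the end of the input. It follows the choices only if this quantity stays within $\beta$ times its own gain. Otherwise, it processes a job from a set of pending jobs that cannot all wait. The analysis rests on two counting inequalities, proved separately at each weight threshold. One gives robustness, and the other shows that a costly deviation certifies regret of the choices.

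### 1.3 Related works

**Online packet scheduling with deadlines.** The problem is due to Hajek [6] and Kesselman et al. [10]. We use two known results. No deterministic algorithm has competitive ratio below $\phi$, even if jobs are available for at most two steps [1, 3, 6]. A deterministic $\phi$-competitive algorithm exists for all instances [13]. The weight sequence in Lemma B.1 is adapted from those lower bounds. Our blocking sets are a variant of the tight segments of provisional schedules in [8, 13]. A learning version of the problem is studied in [5].

**Learning-augmented algorithms.** We use consistency and robustness as in [12]. Trade-offs between them are known for ski rental and non-clairvoyant scheduling [14], and for online matching [4, 9]. Angelopoulos et al. [2] showed that Pareto-optimal algorithms for one-way trading degrade abruptly under small errors, and proposed prescribing the ratio at each error level. Our requirements are of this kind. Hsieh and Liang [7] study predictions for FIFO buffers. The closest work is [11], whose two-job example supplies the first mistake in our constructions.

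## 2 Preliminaries

An instance $\mathcal J$ is a finite collection of unit jobs $(r_j,d_j,w_j)$, with integers $0\le r_j<d_j\le T+1$ and weights $w_j\ge0$. Equal weights are allowed. Job $j$ may be processed at any time in its *window* $\{r_j,\dots,d_j-1\}$. A schedule processes at most one job at each time and each job at most once. A job is *pending* at $t$ if $t$ is in its window and it was not processed before $t$.

We write $W(\cdot)$ for total weight and $\mathrm{Opt}(\mathcal J)$ for a maximum-weight schedule. The jobs released by time $t$ form $\mathcal J_{\le t}$, and the part of a schedule $S$ up to time $t$ is $S^{(\le t)}$. Our results do not depend on how ties between optimal schedules are broken.

**Predictions and choices.** The algorithm receives a predicted instance $\hat{\mathcal J}$ and choices $\hat{\mathcal S}$. The choices are a deterministic online rule that is optimal on $\hat{\mathcal J}$. Running the rule on the real instance gives the schedule $\hat{\mathcal S}(\mathcal J)$. Our algorithm works for every such rule. Our lower bounds use the following two, and hold even though the algorithm knows the rule.

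- The *greedy rule* copies $\mathrm{Opt}(\hat{\mathcal J})$ while $\mathcal J_{\le t}=\hat{\mathcal J}_{\le t}$. From the first discrepancy on, it processes a heaviest pending job.
- The *deadline rule* processes at time $t$ a heaviest pending job with deadline at most $\hat d_t$, if there is one. Here $\hat d_t$ is the deadline of the job that $\mathrm{Opt}(\hat{\mathcal J})$ processes at $t$.

**Prediction error.** Following [11], the error $\eta$ is the least number in $[1,\infty)$ such that

$$
W\big(\mathrm{Opt}(\mathcal J_{\le t})^{(\le t)}\big)\le\eta\, W\big(\hat{\mathcal S}(\mathcal J)^{(\le t)}\big)\qquad\text{for all }0\le t\le T.
$$

It is $\infty$ if there is no such number. We call the quotient of these two weights the *prefix ratio* at $t$. At $t=T$, it is the ratio of the choices on the whole instance.

**Performance metrics.** Let $c(\theta)$ be the supremum of the ratio between the optimal weight and the algorithm's weight, over all inputs with $\eta\le\theta$. For a randomized algorithm we use its expected weight on a fixed input. The algorithm is:

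- *1-consistent* if $c(1)=1$;
- *$\beta$-robust* if $c(\infty)\le\beta$;
- *$\rho$-tolerant* if $c(\rho)\le\rho$;
- *$\rho$-smooth* if $c(\theta)\le\theta$ for every $\theta\in[1,\rho]$.

Let $\Delta=W(\mathrm{Opt}(\mathcal J))-W(\hat{\mathcal S}(\mathcal J))$ be the regret of the choices. An algorithm has *regret factor* $K$ if its regret is at most $K\Delta$ on every input.

## 3 Algorithms

**Warm up: leaving a schedule at a bounded cost.** A nonempty set $C$ of jobs pending at $t$ is *blocking* if $d_j\le t+|C|$ for all $j\in C$. Only $|C|-1$ times after $t$ can serve its jobs, so they cannot all wait. Call a schedule *online* if its action at each time $s$ can be computed from $\mathcal J_{\le s}$.

**Lemma 3.1.** *Let an online schedule $S$ process weight $y$ at time $t$. Let $C$ be a blocking set of jobs pending for $S$ at $t$, with minimum weight $x$, and let $e$ be an earliest-deadline job of $C$. There is an online schedule $S'$ that agrees with $S$ before $t$, processes $e$ at $t$, and satisfies*

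$$W(S'^{(\le s)})\ge W(S^{(\le s)})-(y-x)\qquad\text{for all }s\ge t.$$

*Proof.* Order $C$ by deadline, with $e$ first. For $s\ge t$, let $h_s$ be the first job of $C$ that $S$ does not process during $(t,s]$. It exists because $C$ is blocking, and $h_t=e$.

At a time $s>t$, let $S'$ copy $S$ unless $S$ processes $h_{s-1}$. In that case $S'$ processes $h_s$, whose deadline is no earlier. By induction, the jobs processed by $S'$ during $[t,s]$ are $h_s$ and those processed by $S$ during $(t,s]$, each exactly once. Hence $S'$ is feasible, and the bound follows from $w_{h_s}\ge x$. ∎

### 3.1 Description of the algorithm

The algorithm Guard has a parameter $\beta\in[2,3]$. It maintains an online schedule $S$, called the *guide*, that agrees with all its past actions. At time $t$, after the arrivals, it computes:

- $y_t$, the weight of the guide's job at $t$, or $0$ if the guide idles;
- a blocking set $C_t$ of its own pending jobs whose minimum weight $x_t$ is as large as possible, with $x_t=0$ if there is no blocking set;
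- $O_t=W(\mathrm{Opt}(\mathcal J_{\le t}))$;
- $V_t$, the largest weight of a set of its pending jobs that can be scheduled from time $t$ on.

> **Algorithm 1: Guard**
>
> **Input:** choices $\hat{\mathcal S}$ and a parameter $\beta\in[2,3]$.
>
> Set $S=\hat{\mathcal S}(\mathcal J)$, simulated online, and $G_{-1}=U_{-1}=0$. For $t=0,\dots,T$:
>
> 1. Set $M_t=\min\{U_{t-1}+x_t,\ O_t-V_t\}$.
> 2. If $y_t\ge x_t$ and $M_t+x_t+y_t\le\beta(G_{t-1}+y_t)$, then **follow**: copy $S$, and set $g_t=b_t=y_t$.
> 3. Otherwise **deviate**: process an earliest-deadline job $e$ of $C_t$, set $g_t=w_e$ and $b_t=w_e-x_t$, and replace $S$ by the schedule of Lemma 3.1.
> 4. Set $G_t=G_{t-1}+g_t$ and $U_t=M_t+x_t+b_t$.

Thus $G_t$ is the weight gained by time $t$. A deviation is *costly* if $y_t>x_t$, and its *cost* is then $\ell_t=y_t-x_t$. By Lemma 3.1, a costly deviation lowers each prefix weight of the guide by at most $\ell_t$. Other deviations lower none.

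### 3.2 Analysis of the algorithm

We prove robustness, then smoothness, and then the regret bound. Put $\gamma=\beta-1\in[1,2]$, and define the *slack* $\sigma_t=\beta G_t-U_t$.

**Lemma 3.2.** *Guard deviates only when $x_t>0$, and $\sigma_t\ge0$ for all $t$. Moreover:*

1. *if it follows, then $\sigma_t\ge\sigma_{t-1}-(2-\gamma)g_t$;*
2. *if it deviates, then $\sigma_t\ge\sigma_{t-1}+(\gamma-1)x_t$;*
3. *if the deviation is costly, then $\gamma\ell_t+\sigma_{t-1}<(2-\gamma)x_t$.*

*Proof.* Assume inductively that $\sigma_{t-1}\ge0$. If $x_t=0$, then $M_t\le U_{t-1}\le\beta G_{t-1}$, so Guard follows. In general, $M_t\le U_{t-1}+x_t$ gives

$$\sigma_t-\sigma_{t-1}\ge\beta g_t-2x_t-b_t.$$

Since $g_t\ge x_t$ in both branches, this proves (1) and (2). The new slack is nonnegative by the test in step 2 if Guard follows, and by (2) otherwise. At a costly deviation the second condition of the test fails, so $\beta(G_{t-1}+y_t)<U_{t-1}+2x_t+y_t$. This rearranges to (3). ∎

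The next two inequalities are proved in Appendix A.

**Lemma 3.3.** *For every time $a$,*

$$W(\mathrm{Opt}(\mathcal J))\le O_a-V_a+x_a+2\sum_{t>a}x_t+\sum_{t\ge a}b_t.$$

**Lemma 3.4.** *If a schedule $S$ for $\mathcal J$ agrees with Guard before time $t$, then*

$$O_t-V_t\le\sum_{s<t}(g_s+b_s)+W(\mathrm{Opt}(\mathcal J))-W(S).$$

**Lemma 3.5.** *Guard is $\beta$-robust.*

*Proof.* Let $a$ be the last time with $M_a=O_a-V_a$. It exists because $O_0=V_0$. Then $U_T$ equals the right-hand side of Lemma 3.3, and $U_T\le\beta G_T$ by Lemma 3.2. ∎

**Lemma 3.6.** *If $\eta\le\beta-1$ or $\beta=3$, then $G_T\ge W(\hat{\mathcal S}(\mathcal J))$.*

*Proof.* It suffices to exclude costly deviations. For $\beta=3$, Lemma 3.2(3) does so. Otherwise, suppose the first costly deviation occurs at $t$.

Each job that $\mathrm{Opt}(\mathcal J_{\le t})$ processes after $t$ was either processed by Guard before $t$ or is pending for Guard at $t$. Let $Z$ be the set of pending ones. Some job of $C_t$ is outside $Z$ and can be added at time $t$, so $W(Z)+x_t\le V_t$. Therefore

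$$O_t-V_t+x_t\le W\big(\mathrm{Opt}(\mathcal J_{\le t})^{(\le t)}\big)+G_{t-1}.$$

The failed test gives $\beta(G_{t-1}+y_t)<O_t-V_t+x_t+y_t$. Combining the two,

$$W\big(\mathrm{Opt}(\mathcal J_{\le t})^{(\le t)}\big)>\gamma(G_{t-1}+y_t)\ge\gamma\,W\big(\hat{\mathcal S}(\mathcal J)^{(\le t)}\big).$$

The last step holds because no earlier deviation was costly. Thus $\eta>\beta-1$. ∎

**Lemma 3.7.** *For $2<\beta\le3$, Guard has regret factor*

$$\max\left\{\frac2\gamma,\ \frac{\gamma}{(\gamma-1)(4-\gamma)}\right\}.$$

*Proof.* If no deviation is costly, the regret is at most $\Delta$. Otherwise $\gamma<2$, and we let $t$ be the time of the last costly deviation. Let $L$ and $X$ be the sums of $\ell_s$ and of $x_s$ over the costly deviations before $t$. Let $F$ be the weight gained at the times before $t$ at which Guard follows. The regret of Guard is at most $\Delta+L+\ell_t$. Lemma 3.2 gives

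$$
x_t>\frac{\gamma\ell_t+\sigma_{t-1}}{2-\gamma},\qquad
\sigma_{t-1}+(2-\gamma)F\ge(\gamma-1)X,\qquad
X\ge\frac{\gamma L}{2-\gamma}. \tag{1}
$$

Just before the deviation at $t$, the guide has regret at most $\Delta+L$. The failed test and Lemma 3.4 yield

$$\beta(G_{t-1}+y_t)<\sum_{s<t}(g_s+b_s)+\Delta+L+x_t+y_t.$$

The quantity $\gamma g_s-b_s$ equals $(\gamma-1)g_s$ when Guard follows, and is at least $\gamma x_s$ when it deviates. Applying the three inequalities of (1) in order, we get

$$
\begin{aligned}
\Delta&>\gamma\ell_t+(\gamma-1)x_t+(\gamma-1)F+\gamma X-L\\
&\ge\frac{\gamma\ell_t}{2-\gamma}+\frac{\gamma-1}{2-\gamma}\big(\sigma_{t-1}+(2-\gamma)F\big)+\gamma X-L\\
&\ge\frac{\gamma\ell_t}{2-\gamma}+\frac{X}{2-\gamma}-L\\
&\ge\frac{\gamma}{2-\gamma}\,\ell_t+\frac{(\gamma-1)(4-\gamma)}{(2-\gamma)^2}\,L.
\end{aligned}
$$

The third line uses $(\gamma-1)^2+\gamma(2-\gamma)=1$. Hence

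$$L+\ell_t\le\max\left\{\frac{2-\gamma}{\gamma},\ \frac{(2-\gamma)^2}{(\gamma-1)(4-\gamma)}\right\}\Delta,$$

and adding $\Delta$ proves the lemma. ∎

The first term of this last maximum dominates when $\gamma(2-\gamma)\le(\gamma-1)(4-\gamma)$, that is, when $\gamma\ge4/3$. Lemmas 3.5–3.7 now give our upper bound.

**Theorem 3.8.** *For every $\beta\in[2,3]$ and every choice rule, Guard is $\beta$-robust and $(\beta-1)$-smooth. For $\beta=3$, it is $\rho$-smooth for every $\rho$. For $\beta>2$, it has regret factor*

$$
\begin{cases}\dfrac{2}{\beta-1}&\text{if }7/3\le\beta\le3,\\[2mm] \dfrac{\beta-1}{(\beta-2)(5-\beta)}&\text{if }2<\beta<7/3.\end{cases}
$$

## 4 Lower bounds

We now show that the robustness in Theorem 3.8 is optimal, as is the regret factor for $\beta\ge7/3$. Appendix B contains the proofs. We begin with the guarantee offered by LAP.

**Theorem 4.1.** *For $\rho\ge1$, no randomized $\rho$-smooth algorithm has robustness below $\min\{\rho+1,3\}$, even when the choices use the greedy rule.*

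The same instances show what happens just beyond the tolerance.

**Proposition 4.2.** *Let $1<\rho<2$. Every deterministic, 1-consistent, $(\rho+1)$-robust algorithm satisfies*

$$c(\theta)\ge\frac{2\theta^2}{\theta^2-\theta+2}\qquad\text{for all }\theta\in(\rho,2),$$

*even when the choices use the greedy rule. If the algorithm is also $\rho$-smooth, then $c$ is discontinuous at $\rho$.*

A tolerant algorithm need not be optimal on any input, so it has more freedom than a smooth one. Below the golden ratio, this freedom does not help a deterministic algorithm.

**Theorem 4.3.** *For $1\le\rho<\phi$, the optimal robustness of a deterministic $\rho$-tolerant algorithm is $\rho+1$. For $\rho\ge\phi$, it is $\phi$. The lower bounds hold even when the choices use the deadline rule and every window has length at most two.*

Finally, we bound the regret factor from below.

**Theorem 4.4.** *Let $2\le\beta\le3$, and let a deterministic $\beta$-robust algorithm have regret factor $K$. Even when the choices use the greedy rule:*

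1. *$K\ge\dfrac{2}{\beta-1}$;*
2. *if $\beta<7/3$, then $K\ge\dfrac{\beta+3}{2(\beta-1)^2}>\dfrac{2}{\beta-1}$;*
3. *if $\beta=2$, then $K\ge7/2$.*

## 5 Summary and open problems

For general choice rules, the robustness $\rho+\phi+1$ of LAP can be lowered to $\min\{\rho+1,3\}$ and no further. For deterministic algorithms and $\rho<\phi$, the same price is due for a guarantee at the single error level $\rho$.

Several questions remain. We do not know the optimal deterministic regret factor for $2\le\beta<7/3$, or even whether it is finite at $\beta=2$. The randomized counterparts of Theorems 4.3 and 4.4 are also open. Lastly, one can ask for the corresponding trade-offs when every choice names a fixed job in advance.

## A Missing proofs in Section 3

Fix $\lambda\ge0$, and call a job *heavy* if its weight exceeds $\lambda$. Let $\nu(\mathcal K)$ be the largest number of heavy jobs of $\mathcal K$ that can be scheduled together. Let $v_t$ be the largest number of heavy jobs pending for Guard at $t$ that can be scheduled from $t$ on.

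Schedulable sets form a transversal matroid, so the greedy algorithm is optimal at all thresholds simultaneously. Therefore

$$W(\mathrm{Opt}(\mathcal K))=\int_0^\infty\nu(\mathcal K)\,d\lambda,\qquad V_t=\int_0^\infty v_t\,d\lambda.$$

Call time $t$ *urgent* if $x_t>\lambda$, that is, if some blocking set consists of heavy jobs. Call $t$ *loose* if Guard processes a heavy job at $t$ and this is not a deviation at an urgent time. As $\lambda$ varies, $t$ is urgent on a set of measure $x_t$ and loose on a set of measure $b_t$.

**Claim A.1.** *Suppose Guard deviates at an urgent time $s$ and processes $e$. Let $s\le t<d_e$, and put $k=s+|C_s|-t$. Then $k\ge1$, and at least $k$ heavy jobs with deadlines in $[d_e,t+k]$ are pending at $t$. In particular, $t$ is urgent.*

*Proof.* All jobs of $C_s$ are heavy and have deadlines in $[d_e,s+|C_s|]$. Their windows contain $t$, and at most $t-s$ of them are processed before $t$. ∎

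**Proof of Lemma 3.3.** Let $N$ be the set of urgent times in $[a,T]$. Let $X$ be a set of $v_a$ heavy jobs pending at $a$ that can be scheduled from $a$ on. Let $Y$ be the set of heavy jobs released after $a$ whose windows contain a non-urgent time. Every other heavy job released after $a$ can be processed only at a time in $N\setminus\{a\}$. Hence

$$\nu(\mathcal J)\le\nu(\mathcal J_{\le a})+|N\setminus\{a\}|+|Y|. \tag{2}$$

We claim that

$$|X|+|Y|\le|N|+\#\{t\ge a: t\text{ is loose}\}. \tag{3}$$

Consider a job $j\in X\cup Y$ that Guard does not process at a loose time. Let $u\ge a$ be the last time at which $j$ is pending. Every time in $[u,d_j-1]$ is urgent. Indeed, if $j$ is processed, this is Claim A.1. Otherwise $u=d_j-1$, and $\{j\}$ is blocking at $u$.

Assign $j$ to the maximal interval $I=[p,q]$ of $N$ that contains $[u,d_j-1]$. We show that $I$ receives at most $|I|$ jobs.

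- Suppose $p=a$. No job of $Y$ is assigned to $I$, since its whole window would lie in $I$. The assigned jobs belong to $X$ and can be scheduled together within $I$.
- Suppose $p>a$. Each assigned job is released before $p$, by the definitions of $X$ and $Y$. It is therefore pending at $p-1$, and its deadline is at most $q+1=(p-1)+(|I|+1)$. Any $|I|+1$ such jobs would form a blocking set at $p-1$, which is not urgent.

This proves (3). Substitute (3) into (2), use $|X|=v_a$, and integrate over $\lambda$. ∎

**Proof of Lemma 3.4.** Let $n_k$ count the heavy jobs pending for Guard at $t$ with deadline at most $t+k$. Let $m$ be the largest maximizer of $n_k-k$ over integers $k\ge0$. Let $z$ count the heavy pending jobs with deadline greater than $t+m$. The deficiency form of Hall's theorem gives

$$v_t=(n_m+z)-(n_m-m)=m+z.$$

If Guard processes a heavy job $e$ with $d_e>t+m$ before $t$, it does so at a loose time. Otherwise Claim A.1 would give some $k>m$ with $n_k\ge n_m+k$, contradicting the choice of $m$.

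Let $\mathcal K$ consist of the jobs of $\mathcal J_{\le t}$ with deadline at most $t+m$. Every other heavy job of $\mathcal J_{\le t}$ is pending at $t$ or was processed at an earlier loose time. Thus

$$\nu(\mathcal J_{\le t})\le\nu(\mathcal K)+z+\#\{s<t:s\text{ is loose}\}. \tag{4}$$

Suppose $S$ processes $h$ heavy jobs in total, of which $h'$ are processed before $t$. At least $h-h'-m$ of them are processed at time $t+m$ or later. These jobs are outside $\mathcal K$, and every schedule for $\mathcal K$ uses only times before $t+m$. Hence

$$\nu(\mathcal J)\ge\nu(\mathcal K)+h-h'-m. \tag{5}$$

Combining (4) and (5) gives

$$\nu(\mathcal J_{\le t})-v_t\le h'+\#\{s<t:s\text{ is loose}\}+\nu(\mathcal J)-h.$$

Since $S$ agrees with Guard before $t$, integrating over $\lambda$ proves the lemma. ∎

## B Missing proofs in Section 4

Throughout, $\varepsilon>0$ is sufficiently small and $z\ge y>1$. We use two families of instances:

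$$
\begin{aligned}
\mathcal H_0&=\{(0,1,\varepsilon),(0,2,1)\}, &\mathcal J_0&=\{(0,1,\varepsilon),(0,3,1),(1,2,\varepsilon),(1,4,y)\},\\
\mathcal H_1&=\mathcal H_0\cup\{(1,2,1),(1,3,y)\},\quad &\mathcal J_1&=\mathcal J_0\cup\{(2,3,1)\},\\
\mathcal H_2&=\mathcal H_1\cup\{(2,3,z)\}, &\mathcal J_2&=\mathcal J_1\cup\{(3,4,z)\}.
\end{aligned}
$$

The instances $\mathcal H_0$ and $\mathcal J_0$ each have a unique optimal schedule, which processes every job. The other optima are as follows.

| Instance | Weights in an optimal schedule, in time order | Total |
|---|---|---|
| $\mathcal H_1$ | $1,1,y$ | $2+y$ |
| $\mathcal H_2$ | $1,y,z$ | $1+y+z$ |
| $\mathcal J_1$ | $\varepsilon,1,1,y$ | $2+y+\varepsilon$ |
| $\mathcal J_2$ | $1,y,1,z$ | $2+y+z$ |

Every optimal schedule for $\mathcal H_1$ processes the job of weight $y$ at time $2$. Every optimal schedule for $\mathcal J_1$ processes it at time $3$.

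### B.1 Smooth algorithms

**Proof of Theorem 4.1.** For $\rho=1$ we use the example of [11]. With prediction and input $\mathcal H_0$, we have $\eta=1$, so the algorithm processes weight $\varepsilon$ at time $0$ with probability one. Its ratio on $\mathcal H_0\cup\{(1,2,1)\}$ is then at least $2/(1+\varepsilon)$.

For $\rho>1$, fix $1<\theta<\min\{\rho,2\}$ and set $y=2/\theta$. Use the prediction $\mathcal J_0$ with the greedy rule. The input $\mathcal J_0$ has $\eta=1$, so the algorithm processes both jobs of weight $\varepsilon$ with probability one. It does the same on $\mathcal J_1$ and $\mathcal J_2$.

On $\mathcal J_2$, the choices process weights $\varepsilon,\varepsilon,y,z$. The four prefix ratios are

$$1,\qquad1,\qquad\frac{2+\varepsilon}{y+2\varepsilon}<\theta,\qquad f(z)=\frac{2+y+z}{2\varepsilon+y+z}.$$

As $\varepsilon\to0$, we have $f(y)\to1+\theta/2>\theta$. Also, $f(z)\to1$ as $z\to\infty$. We can therefore choose $z>y$ with $f(z)=\theta$, and then $\mathcal J_2$ has $\eta=\theta$.

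By smoothness, the algorithm's expected weight on $\mathcal J_2$ is at least $2\varepsilon+y+z$. Given its first two actions, this is the most it can gain, and only by processing weight $y$ at time $2$. It thus does so with probability one, also on $\mathcal J_1$. Its ratio on $\mathcal J_1$ is

$$\frac{2+y+\varepsilon}{y+2\varepsilon}\longrightarrow1+\theta\qquad(\varepsilon\to0). \tag{6}$$

Let $\theta$ tend to $\min\{\rho,2\}$. ∎

**Proof of Proposition 4.2.** Use the same construction with $\theta\in(\rho,2)$. By consistency, the algorithm processes both jobs of weight $\varepsilon$. By (6) and robustness, it does not process weight $y$ at time $2$. It therefore gains at most $2\varepsilon+1+z$ on $\mathcal J_2$.

As $\varepsilon\to0$, the equation $f(z)=\theta$ gives $y+z\to2/(\theta-1)$. Hence

$$c(\theta)\ge\frac{2+2/(\theta-1)}{1+2/(\theta-1)-2/\theta}=\frac{2\theta^2}{\theta^2-\theta+2}.$$

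The limit of this bound as $\theta\downarrow\rho$ exceeds $\rho$, because $(\rho-1)(\rho-2)<0$. ∎

### B.2 Tolerant algorithms

Fix $1<\rho<R<\phi$. Starting from $w_0=1$ and $A_{-1}=0$, define

$$A_k=\sum_{i=0}^k w_i,\qquad B_k=A_k+w_k-1,\qquad w_{k+1}=\frac{B_k-RA_{k-1}}{R-1}.$$

The last definition is equivalent to

$$B_k+w_{k+1}=R(A_{k-1}+w_{k+1}). \tag{7}$$

**Lemma B.1.** *There is an $n\ge1$ such that $w_0<\dots<w_n$, $B_k\le\rho A_k$ for all $k<n$, and $B_n>\rho A_n$.*

*Proof.* Subtracting consecutive instances of (7) gives $(R-1)w_{k+2}=(R+1)(w_{k+1}-w_k)$. The quotients $q_k=w_{k+1}/w_k$ therefore satisfy

$$q_0=\frac1{R-1}>1,\qquad q_{k+1}=q_k+\psi(q_k),\qquad\text{where }\ \psi(q)=\frac{R+1}{R-1}\Big(1-\frac1q\Big)-q.$$

The function $\psi$ is concave on $I=[\frac1{R-1},\frac R{R-1}]$. Its values at the endpoints are

$$\frac{1+R-R^2}{R-1}\qquad\text{and}\qquad\frac{1+R-R^2}{R(R-1)}.$$

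Both are positive because $R<\phi$. Thus $q_k$ grows by at least a fixed amount at each step while it lies in $I$, and eventually $q_k>R/(R-1)$. At the first such $k$, the weights so far are increasing and

$$B_k-RA_k=(R-1)w_{k+1}-Rw_k>0.$$

Take $n$ to be the first index with $B_n>\rho A_n$. Then $n\le k$, and $n\ge1$ because $B_0=A_0$. ∎

Set $T=n+3$, and use the deadline rule with the prediction

$$\hat{\mathcal J}=\{(0,1,1),(1,3,1)\}\cup\{(t,t+1,1):2\le t\le T\}.$$

Then $\hat d_1=3$, and $\hat d_t=t+1$ for every other $t$. The next lemma says that a tolerant algorithm cannot fall behind these choices during the first three steps.

**Lemma B.2.** *Let $\mathcal H$ be an instance with all deadlines at most $3$ and with $\eta\le\rho$. Every deterministic $\rho$-tolerant algorithm gains at least $W(\hat{\mathcal S}(\mathcal H))$ on $\mathcal H$.*

*Proof.* Let $H=W(\mathrm{Opt}(\mathcal H))$. By (7) and Lemma B.1, there is a scale $\mu>0$ such that

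$$\mu(B_k+w_{k+1})>\rho\big(H+\mu(A_{k-1}+w_{k+1})\big)\qquad(0\le k<n), \tag{8}$$

$$\mu B_n>\rho(H+\mu A_n). \tag{9}$$

We append a *tail* to $\mathcal H$. Stage $k$ of the tail is time $k+3$, and we measure tail weights in units of $\mu$.

- At each stage $k<n$, release a job of weight $w_k$ with a window of length one, and a *flexible* job of weight $w_{k+1}$ with a window of length two.
- At stage $n$, release one job with a window of length one. Its weight $u\in[0,w_n]$ is chosen below.

The tail and $\mathcal H$ use disjoint times, so their contributions add.

*The error of a truncated tail.* Suppose the releases stop after stage $k<n$. No job available at stage $i\le k$ is heavier than $w_{i+1}$, and only the last flexible job is available at stage $k+1$. It follows that every optimal schedule gains $w_1,\dots,w_k$ at stages $0,\dots,k-1$, then $w_k$ at stage $k$, and then $w_{k+1}$. Its weight through stage $k$ is $B_k$.

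The choices gain $w_i$ at each stage $i\le k+1$. We have $B_i\le\rho A_i$ for $i\le k$, and hence also $B_k+w_{k+1}\le\rho A_{k+1}$. Together with $H\le\rho W(\hat{\mathcal S}(\mathcal H))$, this shows that $\mathcal H$ followed by any truncated tail has $\eta\le\rho$.

*The algorithm cannot gain on the choices.* Suppose $k<n$ is the first stage at which the algorithm processes a flexible job at its release time. Stop the releases after that stage. The algorithm gains at most $H+\mu(A_{k-1}+w_{k+1})$ in total, so (8) contradicts tolerance. Consequently, on the full tail it gains at most $w_k$ at every stage $k\le n$. The choices gain exactly $w_k$ at each stage, whatever the value of $u$.

*The last job.* For $u=0$, the optimum of the whole instance is at most $\rho$ times the weight of the choices. For $u=w_n$, the tail has a schedule of weight $\mu B_n$, so the optimum exceeds that bound by (9). The optimum is continuous in $u$, and the weight of the choices is constant. Choose $u$ so that their ratio is exactly $\rho$.

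The earlier prefix ratios do not depend on $u$, so this instance has $\eta=\rho$. By tolerance, the algorithm gains at least as much as the choices in total. It gains no more than they do on the tail, so it gains at least as much on $\mathcal H$. ∎

**Proof of Theorem 4.3.** For $\rho\ge\phi$, the algorithm of [13] ignores the prediction and is $\rho$-tolerant and $\phi$-robust. Conversely, fixing the prediction turns any algorithm into an ordinary online algorithm, so its robustness is at least $\phi$ [1, 3, 6].

For $\rho<\phi$, the upper bound is Theorem 3.8 with $\beta=\rho+1$. For $\rho=1$, the first paragraph of the proof of Theorem 4.1 applies unchanged to the deadline rule.

Now let $1<\rho<\phi$, use the prediction above, and set $y=2/\rho$. The input $\mathcal H_0$ has $\eta=1$. By Lemma B.2, the algorithm processes weight $\varepsilon$ at time $0$.

On $\mathcal H_2$, the choices process weights $\varepsilon,y,z$. The prefix ratios are

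$$1,\qquad\frac2{\varepsilon+y}<\rho,\qquad\frac{1+y+z}{\varepsilon+y+z}.$$

The last is at most $\rho$ for large $z$. By Lemma B.2, the algorithm gains at least $\varepsilon+y+z$, so it processes weight $y$ at time $1$. It does the same on $\mathcal H_1$, where its ratio is $(2+y)/(\varepsilon+y)$. This tends to $\rho+1$ as $\varepsilon\to0$. All windows used in the proof have length at most two. ∎

### B.3 The regret factor

**Proof of Theorem 4.4.** Put $\gamma=\beta-1$ and use the greedy rule. When the input equals the prediction, $\Delta=0$, so the algorithm must be optimal.

(1) Predict $\mathcal H_0$. The algorithm processes weight $\varepsilon$ at time $0$. On $\mathcal H_0\cup\{(1,2,1)\}$, its regret is at least $\Delta=1-\varepsilon$. Thus $K\ge1$, which settles $\beta=3$.

For $\beta<3$, take $1<y<2/\gamma$. Processing weight $y$ at time $1$ would give ratio $(2+y)/(\varepsilon+y)>\beta$ on $\mathcal H_1$, so the algorithm does not do so. On $\mathcal H_2$ with $z=y$, it gains at most $\varepsilon+1+y$. Its regret is at least $y-\varepsilon$, while $\Delta=1-\varepsilon$. Let $\varepsilon\to0$ and then $y\to2/\gamma$.

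(2) Predict $\mathcal J_0$, with $y$ just below $2/\gamma$. The algorithm processes both jobs of weight $\varepsilon$. By robustness on $\mathcal J_1$, it gains at most $1$ at time $2$. Choose $y'$ with

$$y<y'<\frac{2y+1-\gamma}{\gamma}.$$

This is possible for $y$ close to $2/\gamma$, because $\gamma<4/3$ implies $\gamma^2+\gamma<4$. Define

$$\mathcal J_3=\mathcal J_1\cup\{(3,4,y),(3,5,y')\},\qquad\mathcal J_4=\mathcal J_3\cup\{(4,5,y')\}.$$

The instance $\mathcal J_3$ has a schedule of weight $2+2y+y'>\beta(1+y')$. Processing weight $y'$ at time $3$ would leave the algorithm with at most $2\varepsilon+1+y'$. It therefore gains at most $y$ at that time.

On $\mathcal J_4$, the optimum is $2+y+2y'$. The choices gain $2\varepsilon+y+2y'$, and the algorithm gains at most $2\varepsilon+1+y+y'$. Letting $\varepsilon\to0$ gives $K\ge(1+y')/2$. As $y$ and $y'$ approach their upper limits, this bound tends to $(4+\gamma)/(2\gamma^2)$, which exceeds $2/\gamma$ because $\gamma<4/3$.

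(3) For $\beta=2$, continue the preceding construction with $y'<y''<2y'-y$. Define

$$\mathcal J_5=\mathcal J_4\cup\{(4,6,y'')\},\qquad\mathcal J_6=\mathcal J_5\cup\{(5,6,y'')\}.$$

The instance $\mathcal J_5$ has a schedule of weight $2+y+2y'+y''>2(1+y+y'')$. Hence the algorithm cannot process weight $y''$ at time $4$.

On $\mathcal J_6$, the optimum is $2+y+y'+2y''$ and $\Delta=2-2\varepsilon$. The algorithm gains at most $2\varepsilon+1+y+y'+y''$, so letting $\varepsilon\to0$ gives $K\ge(1+y'')/2$. Finally, let $(y,y',y'')\to(2,4,6)$. ∎
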